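# A Coding Theorem for Prompt Tuning in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering arguments show that a soft prompt of $m$ tokens in dimension $d$ can pass at most about $md$ bits to a frozen transformer. We prove that this much memory is really available, up to logarithmic factors, in transformers that were not designed to provide it. Take a causal transformer of any fixed depth with arbitrary bounded weights, and perturb the weights by Gaussian noise. Suppose that its attention scores and logits on a given text are polylogarithmic, and that the text has cross-entropy $H$. Then, with high probability, a prompt of $\tilde O(1+H/d)$ tokens of ordinary norm makes it generate the text exactly. If an MLP follows the last attention layer, we need at most one more token per vocabulary item. Conversely, a text drawn from a source needs a number of tokens proportional to its information content divided by $d\log d$. This proves a form of the empirical law that the cost of storing a text in a prompt is governed by its cross-entropy.

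## 1 Introduction

Prompt tuning adapts a frozen transformer (Vaswani et al., 2017) by optimizing a few vectors placed in front of its input (Lester et al., 2021). These vectors are the only place where new information can be stored, so it is natural to ask how much they hold.

Experiments give a striking answer. Kuratov et al. (2025) recover texts of up to 1568 tokens from a single optimized vector. They find that capacity grows linearly with the number of vectors, and that success depends on the *cross-entropy* of the text under the unprompted model, rather than on its length.

Theory accounts for one side of this picture. Meyer et al. (2025, 2026) prove that memory grows at most linearly with the prompt length, and that it eventually saturates. Their bounds hold for arbitrary weights, but do not show that any memory is available. Existing positive results use specially designed weights, or spend one token per example in a single attention layer. This leaves the following questions:

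*Does a typical deep transformer attain the linear upper bound, including its factor $d$? And does a prompt have to pay only for what the model fails to predict?*

We answer both positively, up to logarithmic factors. No such statement can hold for all weights, since a transformer can ignore its prompt. We therefore use smoothed analysis (Spielman and Teng, 2004): the weights and the data are arbitrary, and the weights are then perturbed at random.

### 1.1 Contributions

- We show that a perturbed transformer memorizes a text or a lookup table of cross-entropy $H$ with $O((1+H\Lambda^2/d)\log d)$ prompt tokens, where $\Lambda$ bounds its scores and logits on the data. With a final MLP, the bound is $|\mathcal V|+O(H\Lambda^2/d)$, where $\mathcal V$ is the vocabulary (Theorem 4.6).
- We isolate deterministic conditions under which a prompt can pass through all the layers unnoticed and write to chosen outputs (Proposition 4.4). We prove that a perturbation of any bounded transformer satisfies them (Proposition 4.5).
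- We deduce that a randomly initialized transformer stores $\tilde\Omega(d)$ arbitrary text tokens per prompt token, and that its memory does not saturate before length $e^{c\sqrt d}$ (Corollary 4.8).
- We give a matching lower bound, up to logarithmic factors, for prompts of any norm (Section 5).

### 1.2 Related Works

**Limits of Prompt Tuning.** Wang et al. (2023) exhibit datasets that a one-layer transformer cannot memorize. Meyer et al. (2025) bound the memory of Lipschitz transformers for vector outputs. Meyer et al. (2026) treat generated text, and show at finite precision that at most $e^{O(md)}$ texts are accessible. They support the tightness of this bound by experiments. Yu et al. (2026) study hard prompts.

**Constructions of Prompts.** Wang et al. (2023), Petrov et al. (2024b), Hu et al. (2025) and Nakada et al. (2025) prove universality for designed weights. Petrov et al. (2024a) design a transformer in which one soft token encodes $d$ text tokens. Closest to our setting, Hsu and Lai (2026) prove universality for one random attention layer, using one token per support point. Like them, we prescribe keys and values through a linear system and shift scores along a common query direction. To our knowledge, no earlier result gives a number of examples per token that grows with $d$ without designed weights, or a bound on the prompt length in terms of cross-entropy.

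**Storage in Superposition.** Nichani et al. (2025) and Garcia et al. (2026) store facts at a near-optimal rate in *weights*. Our proof borrows several further ideas. Recording only the errors of a predictor goes back to Shannon (1951), and superimposed codes to Kautz and Singleton (1964). Dual certificates come from compressed sensing (Candès and Tao, 2005). Jiang and Haghtalab (2025) use Brouwer's theorem to invert pre-normalized layers.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[k]=\{1,\dots,k\}$, and $\overline{\operatorname{tr}}A=(\operatorname{tr}A)/d$ for a square matrix of any size. Logarithms are natural.

The positive constants $c,C$ may change from line to line. They depend only on the parameters $l,h,M,\sigma$ defined below. An event holds *with high probability* (w.h.p.) if it has probability at least $1-Ce^{-cd}$. We write $x\approx y$ if, for each fixed $\eta>0$, $|x-y|\le\eta$ w.h.p., with constants that may also depend on $\eta$.

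## 2 Standard and Smoothed Transformers

### 2.1 The Transformer Architecture

We consider causal transformers with the normalization
$$\mathrm N(z)=\nu(z)z,\qquad \nu(z)=(1+\|z\|^2/d)^{-1/2}.$$
Thus $\|\mathrm N(z)\|\le\sqrt d$. The Jacobian $\mathrm N'(z)$ is symmetric, with $d-1$ eigenvalues equal to $\nu(z)$ and one equal to $\nu(z)^3$. The second derivative has norm $O(d^{-1/2})$.

**Definition 2.1 (Block).** Let $z_t\in\mathbb R^d$ be the current states and $x_t=\mathrm N(z_t)$. An attention layer with $h$ heads of dimension $s=d/h$ computes
$$\sum_{a=1}^hW_{\mathrm o}^a\sum_{j\le t}\alpha^a_{tj}W_{\mathrm v}^ax_j .$$
Here $(\alpha^a_{tj})_j$ is the softmax of the *scores* $\langle W_{\mathrm k}^ax_j,q_t^a\rangle$, and $q_t^a=(W_{\mathrm q}^ax_t+b_{\mathrm q}^a)/\sqrt s$ is the *query*. An MLP of hidden width $d_{\mathrm{ff}}$ computes $\mathrm{MLP}(x_t)=W_2\operatorname{ReLU}(W_1x_t+b_1)$. A *block* updates $z_t$ by adding the output of an attention layer, of an MLP, or of both.

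**Definition 2.2 (Transformer).** The token $y\in\mathcal V$ at position $t$ of the input has initial state $e_y+\pi_t$. The columns of a *prompt* $P\in\mathbb R^{d\times m}$ are placed before these states. Then $l$ blocks are applied, the last of which contains an attention layer. If $z$ is the resulting state of the last token, the logit of $y$ is
$$\langle u_y,\mathrm N(F(z))\rangle,$$
where $F(z)=z$ (*direct readout*) or $F(z)=z+\mathrm{MLP}(\mathrm N(z))$ (*MLP readout*).

The direct readout corresponds to parallel blocks, as in Pythia (Biderman et al., 2023). The MLP readout corresponds to the usual alternation of attention and MLP layers. We call the first head of block $l$ the *memory head* and denote it by $\star$.

### 2.2 Smoothed Transformers

**Definition 2.3.** A transformer is *$M$-bounded* if its weight matrices and the vectors $u_y$ have norm at most $M$, its biases and the vectors $e_y,\pi_t$ have norm at most $M\sqrt d$, and $d\le d_{\mathrm{ff}}\le Md$.

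**Definition 2.4.** The *$\sigma$-perturbation* of a transformer adds independent Gaussian noise to every parameter. The variance is $\sigma^2/d$ for the entries of the matrices and of the $u_y$. It is $\sigma^2$ for the entries of the biases and of $e_y,\pi_t$.

These are the scales of Gaussian initialization. A *random transformer* is a perturbation of the transformer whose parameters are all zero.

### 2.3 Elementary Bounds

**Lemma 2.5.** For an $M$-bounded transformer there is $C_0=C_0(l,h,M)\ge1$ such that, for every prompt and input:

1. Every query $q$ of a head $a$ satisfies $\|q\|\le C_0$ and $\|(W^a_{\mathrm k})^\top q\|\le C_0$.
2. The norms of all updates to one token sum to at most $C_0\sqrt d$. In particular, $\nu\ge c$ on all states of input tokens.
3. If every normalized state entering a block moves by at most $\delta$, every update moves by at most $C_0\sqrt d\,\delta$.
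4. The map $F$ and each logit are $C_0$-Lipschitz in the state after block $l$.

*Proof.* Items 1, 2 and 4 hold because $\mathrm N$ is 1-Lipschitz and bounded by $\sqrt d$. In item 3 the scores move by at most $C\delta$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and the values have norm at most $M\sqrt d$. ∎

## 3 Sparse Independence and Gaussian Matrices

**Definition 3.1.** Let $r\ge1$ be an integer and $0<\kappa\le1$. A finite family of vectors $(a_i)$ is *$(r,\kappa)$-independent* if $\|a_i\|\le1/\kappa$ for all $i$, and $\|\sum_i\alpha_ia_i\|\ge\kappa\|\alpha\|$ whenever $\alpha$ has at most $2r$ nonzero entries.

Such vectors can be strongly correlated, as hidden states usually are. Nevertheless, a single linear functional can select any small subset of them.

**Lemma 3.2.** Let $(a_i)$ be $(r,\kappa)$-independent, $|S|\le r$ and $t\in\mathbb R^S$. There is a vector $w$ with $\|w\|\le\|t\|/\kappa$ such that
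$$\langle w,a_i\rangle=t_i\quad(i\in S),\qquad |\langle w,a_i\rangle|\le\frac{\|t\|}{\kappa^2\sqrt r}\quad(i\notin S).$$

**Lemma 3.3.** Let $G\in\mathbb R^{p\times p'}$ have independent $\mathcal N(0,1/d)$ entries, with $p,p'\le Cd$. All other matrices and vectors below are fixed.

1. If $A$ and $\Phi$ have at most $p/4$ columns, then with probability at least $1-e^{-p/200}$,
$$\|(A+\sigma G\Phi)\alpha\|\ge\tfrac\sigma4\sqrt{p/d}\;\|\Phi\alpha\|\qquad\text{for all }\alpha.$$
2. Let $W=\bar W+\sigma G$. If $\bar W,X,Y,a,b$ have norm at most $C$, then
$$\langle a,WYG^\top b\rangle\approx\sigma\langle a,b\rangle\,\overline{\operatorname{tr}}Y,\qquad \overline{\operatorname{tr}}(XWYG^\top)\approx\sigma\,\overline{\operatorname{tr}}X\;\overline{\operatorname{tr}}Y.$$

Both lemmas follow from standard arguments, given in Appendix A.

## 4 The Memorization Capacity of Transformers

Section 4.1 defines memorization. Section 4.2 shows how a prompt can write to chosen outputs, and Section 4.3 uses this to prove the main theorem.

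### 4.1 Memorized Datasets

A *dataset* is a list $\mathcal D=(X^i,y^i)_{i\in[k]}$ of nonempty token sequences $X^i$ with labels $y^i\in\mathcal V$. We set $n=\max\{d,|\mathcal V|,\sum_i|X^i|\}$. Position vectors beyond the first $n$ play no role and are discarded.

**Definition 4.1.** A prompt *memorizes* $\mathcal D$ if, on each input $X^i$, the logit of $y^i$ exceeds all other logits by at least $1/2$. The least length of such a prompt is $m^*(\mathcal D)$. The dataset is *addressable* if its inputs have pairwise distinct lengths, or pairwise distinct last tokens.

A lookup table with distinct single-token keys is addressable. So is every text $y^1\dots y^k$, which we identify with the dataset $X^i=y^0y^1\dots y^{i-1}$ for a fixed start token $y^0$. A prompt that memorizes a text reproduces it under greedy decoding.

All quantities in the next definition refer to the transformer *without a prompt*. We denote its next-token distribution by $p$.

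**Definition 4.2.** The *cross-entropy* of $\mathcal D$ is $H=-\sum_i\log p(y^i\mid X^i)$. A pair is *surprising* if $p(y^i\mid X^i)<2/3$. Let $k_*$ be the number of surprising pairs, and $V_*$ the number of their distinct labels. The *scale* $\Lambda$ is the maximum of:

- $\log n$;
- the absolute values of all attention scores on the inputs $X^i$;
- the absolute values of all logits on the inputs $X^i$ when the memory head is deleted.

Each surprising pair contributes more than $\log(3/2)$ to $H$. Therefore
$$k_*\le\min\{k,3H\}.\tag{1}$$

### 4.2 Writing to Chosen Outputs

Consider the last token of $X^i$, without a prompt. Let $q_i$ be its query in the memory head and $z_i$ its state after block $l$. Let $z_i^-$ be the same state with the memory head deleted. Let $B\in\mathbb R^{2s\times d}$ be the matrix obtained by stacking $W^\star_{\mathrm k}$ on $W^\star_{\mathrm v}$.

**Definition 4.3.** A transformer is *$(r,\kappa)$-receptive* on $\mathcal D$ if the following hold.

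- **(R1)** The $q_i$ are $(r,\kappa)$-independent, and some $w_0$ with $\|w_0\|\le1$ satisfies $\langle w_0,q_i\rangle\le-\kappa$ for all $i$.
- **(R2)** $\|B^\top\alpha\|\ge\kappa\|\alpha\|$ for all $\alpha$.
- **(R3)** Some unit vector $\omega\in\ker B$ satisfies $\langle W_{\mathrm k}^a\omega,q\rangle\le-\kappa$ for every head $a\ne\star$ of every block, and every unprompted query $q$ of that head on $\mathcal D$.

Condition (R3) provides a direction in which a prompt token is ignored by all heads but one.

**Proposition 4.4.** There are $c,C>0$, depending only on $l,h,M,\kappa$, with the following property. Suppose that an $M$-bounded transformer is $(r,\kappa)$-receptive on $\mathcal D$ and that $\Lambda\le c\sqrt d$. Let $m\le n^2$. For $j\in[m]$, take $S_j\subseteq[k]$ and $v_j\in\mathbb R^s$ with
$$|S_j|\le c\min\{r,d/\Lambda^2\},\qquad\|v_j\|\le c\sqrt d,$$
and put $J_i=\{j:i\in S_j\}$. Then there is a prompt of $m$ tokens, each of norm at most $C\sqrt d$, under which the last state of each $X^i$ after block $l$ is within $1/d$ of
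$$z_i\quad\text{if }J_i=\emptyset,\qquad\qquad z_i^-+\frac1{|J_i|}\sum_{j\in J_i}W^\star_{\mathrm o}v_j\quad\text{otherwise.}$$

*Sketch of Proof.* Lemma 3.2 gives token $j$ a key that attracts exactly the queries in $S_j$. Adding a multiple of $\omega$ hides the token from the other heads, without changing its key or value. The input then crosses the lower blocks almost as if there were no prompt. The full proof is in Appendix B. ∎

**Proposition 4.5.** Let $h\ge8$, let $\mathcal D$ be addressable, and let $\log n\le\sqrt d$. With high probability, the $\sigma$-perturbation of any given $M$-bounded transformer is $C$-bounded and $(r,\kappa)$-receptive on $\mathcal D$, with $r\ge cd/\log n$ and $\kappa\ge c$. Moreover, the vectors $(W^\star_{\mathrm o})^\top u_y$, $y\in\mathcal V$, are $(r,\kappa)$-independent.

*Sketch of Proof.* A perturbed residual block cannot destroy sparse independence. To cancel a combination of states, it must compute features on which that combination is large, and the noise in its output matrix then prevents the cancellation. The direction $\omega$ is assembled from the noise in the key matrices and query biases. The full proof is in Appendix C. ∎

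### 4.3 The Prompt Length Is Bounded by the Cross-Entropy

**Theorem 4.6.** Fix $l\ge1$, $h\ge8$, $M\ge1$ and $\sigma>0$. There are $c,C>0$ such that the following holds for every $M$-bounded transformer and every addressable dataset $\mathcal D$, with probability at least $1-Ce^{-cd}$ over the $\sigma$-perturbation.

If $\Lambda\le c\sqrt d$, then $\mathcal D$ is memorized by a prompt whose tokens have norm at most $C\sqrt d$ and whose length is at most

$$\text{(a)}\quad C\Big(1+\frac{k_*\Lambda^2}{d}\Big)\log d\qquad\text{for the direct readout,}$$

$$\text{(b)}\quad V_*+C\,\frac{k_*\Lambda^2}{d}\qquad\text{for either readout.}$$

The quantities $\Lambda,k_*,V_*$ are those of the perturbed transformer. By (1), $k_*$ may be replaced by $3H$.

*Sketch of Proof.* We modify only the surprising pairs, and one token addresses about $d/\Lambda^2$ of them. For (b), each token serves pairs with a common label, and its value promotes that label. The difficulty is to find one value that does so through an arbitrary MLP, at all inputs simultaneously. For (a), a value promotes about $d/\Lambda^2$ labels at once. Each pair reads $O(\log d)$ tokens, chosen by an error-correcting code so that only its own label is promoted by all of them. The full proof is in Appendices D and E. ∎

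**Remark 4.7.** The proof of (a) uses the perturbation and addressability only through the conclusions of Proposition 4.5. It therefore applies to any fixed transformer and any dataset for which these conclusions hold.

### 4.4 Random Transformers

For random weights, no assumption on $\Lambda$ is needed, and the term $V_*$ disappears.

**Corollary 4.8.** Consider a random transformer with $h\ge8$ and either readout. For every addressable dataset with $\log n\le c\sqrt d$, with probability at least $1-C/n$,
$$m^*(\mathcal D)\le C\Big(1+\frac{k\log^2n}{d}\Big)\log d.$$

The proof is in Appendix F. Thus $O(\log d)$ tokens store a text of length $d/\log^2n$. Longer texts are stored at the same rate up to length $e^{c\sqrt d}$, so a limit on memory that is independent of the prompt length cannot apply before that point.

## 5 The Optimality of the Prompt Length

### 5.1 A Lower Bound for All Weights

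The next bound adapts the covering argument of Meyer et al. (2025, 2026) to prompts of unrestricted norm and to arbitrary sources.

**Proposition 5.1.** Fix an $M$-bounded transformer and a distribution $\mu$ on $\mathcal V^k$. Draw $\mathbf y\sim\mu$, and regard it either as a text or as the labels of $k$ fixed inputs. With probability at least $1-2e^{-d}$,
$$m^*\ge\frac{\log(1/\mu(\mathbf y))}{Cd\log d}-1.$$

The proof is in Appendix G. Together with Theorem 4.6 and (1), it gives the coding theorem.

**Corollary 5.2.** In the setting of Theorem 4.6 with the direct readout, draw a text $\mathbf y\sim\mu$ independently of the perturbation. With high probability, if $\Lambda\le c\sqrt d$, then
$$\frac{\log(1/\mu(\mathbf y))}{Cd\log d}-1\;\le\;m^*\;\le\;C\Big(1+\frac{H\Lambda^2}d\Big)\log d .$$
For the MLP readout, the upper bound is $|\mathcal V|+CH\Lambda^2/d$.

Suppose that $\Lambda$ is polylogarithmic in $d$, and that the model predicts the source well enough that $H=O(\log(1/\mu(\mathbf y)))$. Then $1+m^*=\tilde\Theta(1+H/d)$ for the direct readout, and also for the MLP readout once $H\ge d|\mathcal V|$. Taking $\mu$ uniform shows that Corollary 4.8 is optimal up to logarithmic factors.

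### 5.2 The Role of the Scale

The restriction $\Lambda\le c\sqrt d$ cannot be removed. Fix a unit vector $x$ and a token $y_0$. Set $u_{y_0}=x$ and $e_y=\sqrt d\,x$ for all $y$, and set all other parameters to zero. Perturb with a small constant $\sigma$. With high probability, the final state stays within $O(\sigma\sqrt d)$ of $\sqrt d\,x$ under every prompt, so the output is always $y_0$. Here $\Lambda$ has order $\sqrt d$.

## 6 Conclusion

The linear bound on the memory of prompt tuning is attained, up to logarithmic factors, by smoothed transformers of any fixed depth whose scores and logits are moderate. A soft token holds about $d$ bits, and a prompt need only record what the model fails to predict.

The result has limits. It is asymptotic in the width, and our constants grow exponentially with the depth, so it does not predict the slopes measured in experiments. It concerns additive position embeddings, and it does not show that gradient descent finds the prompt. We also leave open the exact logarithmic factors, and whether an arbitrary final MLP forces a term like $V_*$.

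## A Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* We use Maurey's sampling argument, as in Oliveira (2016) and Lecué and Mendelson (2017). Let $A$ have columns $a_i$. Fix any $\alpha$, and put $\theta=\sum_{i\notin S}|\alpha_i|$.

Draw $r$ independent indices outside $S$, with probabilities $|\alpha_i|/\theta$. Starting from the restriction $\alpha_S$, add $(\theta/r)\operatorname{sgn}\alpha_i$ to coordinate $i$ each time $i$ is drawn. Call the result $\beta$, with $\beta=\alpha$ if $\theta=0$. Then $\beta$ has at most $2r$ nonzero entries, $\beta_S=\alpha_S$ and $\mathbb E\beta=\alpha$. Hence
$$\kappa^2\|\alpha_S\|^2\le\mathbb E\|A\beta\|^2\le\|A\alpha\|^2+\frac{\theta^2}{\kappa^2r}.$$
Extending $t$ by zero, we obtain
$$\langle t,\alpha\rangle\le\frac{\|t\|}{\kappa}\|A\alpha\|+\frac{\|t\|}{\kappa^2\sqrt r}\sum_{i\notin S}|\alpha_i|.$$
The right side is the support function of the compact convex set
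$$\Big\{A^\top w+\xi:\ \|w\|\le\frac{\|t\|}\kappa,\ \ \xi_S=0,\ \ \|\xi\|_\infty\le\frac{\|t\|}{\kappa^2\sqrt r}\Big\}.$$
Since $\alpha$ was arbitrary, $t$ belongs to this set. ∎

*Proof of Lemma 3.3.* (1) Restrict $\sqrt d\,G$ to the range of $\Phi$, and project onto the orthogonal complement of the range of $A$. This gives a standard Gaussian matrix with $p_1\ge3p/4$ rows and $p_2\le p/4$ columns. Its least singular value is at least $\sqrt{p_1}-\sqrt{p_2}-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt p/10$.

(2) The term $\langle a,\bar WYG^\top b\rangle$ is a centered Gaussian of variance at most $C/d$. The term $\langle a,GYG^\top b\rangle$ is a quadratic form in standard Gaussians, with matrix $Q=d^{-1}(ab^\top)\otimes Y$ and mean $\langle a,b\rangle\overline{\operatorname{tr}}Y$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it deviates by more than $\eta$ with probability at most
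$$2\exp\big(-c\min\{\eta^2/\|Q\|_{\mathrm F}^2,\ \eta/\|Q\|\}\big).$$
Both $\|Q\|_{\mathrm F}^2$ and $\|Q\|$ are at most $C/d$, which proves the first claim. For the second, let $b$ range over the coordinate vectors, take $a=X^\top b$, and sum. ∎

## B Proof of Proposition 4.4

Put $\eta=\kappa/(8C_0)$ and $\lambda=C_1\Lambda$. The constant $C_1=C_1(l,h,M)$ is fixed in Step 3. The constant $c$ in the statement is chosen afterwards.

**Step 1: keys and values.** Apply Lemma 3.2 to the queries $q_i$ and the set $S_j$, with
$$t_i=\lambda-\frac{2\lambda}\kappa\langle w_0,q_i\rangle,\qquad|t_i|\le\frac{3\lambda}{\kappa^2}.$$
Let $w_j$ be the resulting vector and $\psi_j=w_j+(2\lambda/\kappa)w_0$. For small $c$,
$$\langle\psi_j,q_i\rangle=\lambda\quad(i\in S_j),\qquad\langle\psi_j,q_i\rangle\le-2\lambda+\frac{3\lambda}{\kappa^4}\sqrt{\frac{|S_j|}r}\le-\lambda\quad(i\notin S_j).\tag{2}$$
Moreover, $\|\psi_j\|\le2\lambda/\kappa+3\lambda\sqrt{|S_j|}/\kappa^3$. By (R2), there is $\xi_j\perp\ker B$ with
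$$W_{\mathrm k}^\star\xi_j=\psi_j,\qquad W_{\mathrm v}^\star\xi_j=v_j,\qquad\|\xi_j\|\le\frac{\|\psi_j\|+\|v_j\|}\kappa\le\eta\sqrt d.$$
The last inequality holds for small $c$, by the assumptions on $\Lambda$, $|S_j|$ and $\|v_j\|$.

**Step 2: the prompt.** Let $R=C_0(1+1/\eta)$. Choose $\beta_j>0$ such that $\hat x_j=\xi_j+\beta_j\omega$ has squared norm $dR^2/(1+R^2)$. This is at least $d/2$, and $\xi_j\perp\omega$, so $\beta_j\ge\sqrt d/2$. The vector $\hat z_j=\sqrt{1+R^2}\,\hat x_j$ has norm $R\sqrt d$ and satisfies $\mathrm N(\hat z_j)=\hat x_j$. Let $\hat Z$ have columns $\hat z_j$.

By causality, the prompt states entering block $l$ do not depend on the input. They have the form $P+\Psi(P)$, where $\Psi$ is continuous and has columns of norm at most $C_0\sqrt d$. The map $P\mapsto\hat Z-\Psi(P)$ preserves the product of the closed balls of radius $C_0\sqrt d$ about the $\hat z_j$. By Brouwer's theorem it has a fixed point $P$, which we take as our prompt.

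Token $j$ then enters block $l$ in state $\hat z_j$. Since $\omega\in\ker B$, its key and value in the memory head are exactly $\psi_j$ and $v_j$.

All its earlier states lie within $C_0\sqrt d$ of $\hat z_j$. On that ball, $\|\mathrm N'\|\le1/(R-C_0)=\eta/C_0$. Its normalized states are therefore within $\eta\sqrt d$ of $\hat x_j$, and so within $2\eta\sqrt d$ of $\beta_j\omega$. By (R3), its score against any unprompted query of any other head is at most
$$-\kappa\sqrt d/2+2\eta C_0\sqrt d=-\kappa\sqrt d/4\le-\lambda.\tag{3}$$

**Step 3: the error.** Apply one block to the true states of the prompt and the *unprompted* states of an input $X^i$.

In a head $a\ne\star$, every input token has score at least $-\Lambda$. By (3), the prompt receives total attention at most $me^{\Lambda-\lambda}$. By (2), the same holds in the memory head at the last token when $J_i=\emptyset$. When $J_i\ne\emptyset$, the tokens in $J_i$ receive equal attention there, and all other tokens together receive at most $(n+m)e^{\Lambda-\lambda}$.

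The output of the block is thus within $C\sqrt d\,n^2e^{\Lambda-\lambda}$ of its target. For the first $l-1$ blocks, the target is the unprompted state at every position. For block $l$, it is the claimed state at the last position.

Let $\delta_\ell$ be the largest distance from the target after block $\ell$ in the true computation. Then $\delta_0=0$, and Lemma 2.5 gives
$$\delta_\ell\le C\sqrt d\,\big(\delta_{\ell-1}+n^2e^{\Lambda-\lambda}\big).$$
Hence $\delta_l\le(C\sqrt d)^ln^2e^{\Lambda-\lambda}$. Since $\Lambda\ge\log n\ge\log d$, this is at most $1/d$ when $C_1$ is large enough. ∎

## C Proof of Proposition 4.5

In Appendices C–F we may assume that $d$ is large, since otherwise the probability bounds are trivial for large $C$. As $\log n\le\sqrt d$, any $n^{O(1)}$ events that each hold w.h.p. also hold simultaneously w.h.p. We always apply Lemma 3.3 conditionally on variables that are independent of the Gaussian matrix concerned.

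The usual norm bounds for Gaussian vectors and matrices show that the perturbed transformer is $C$-bounded w.h.p. This gives all the upper bounds required by Definition 3.1.

**Sparse independence.** Set $r=\lfloor s/(800\log n)\rfloor$, and call a vector *sparse* if it has at most $2r$ nonzero entries. We have $2r\le s/4$, and at most $n^{2r}\le e^{s/400}$ supports need to be considered. So, for $p\in\{s,d\}$ and matrices with at most $n$ columns, the inequality of Lemma 3.3(1) holds w.h.p. for all sparse $\alpha$.

Let $Z^\ell\in\mathbb R^{d\times k}$ contain the unprompted last states of the inputs after block $\ell$. By addressability, each column of $Z^0$ contains its own noise vector, coming from either its position or its token. Hence $Z^0=A+\sigma\sqrt d\,G$ with $A$ independent of $G$. For sparse $\alpha$,
$$\|Z^0\alpha\|\ge\tfrac\sigma4\sqrt d\,\|\alpha\|.$$

A block has the form $Z^\ell=Z^{\ell-1}+W\Phi$. Here $W=\bar W+\sigma G$ concatenates its output matrices $W_{\mathrm o}^a$ and $W_2$, and $\Phi$ stacks the vectors to which they are applied. Both $Z^{\ell-1}$ and $\Phi$ are independent of $G$. Lemma 3.3(1), with $A=Z^{\ell-1}+\bar W\Phi$, gives $\|Z^\ell\alpha\|\ge\frac\sigma4\|\Phi\alpha\|$. Consequently,
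$$\|Z^{\ell-1}\alpha\|\le\|Z^\ell\alpha\|+\|W\|\|\Phi\alpha\|\le\Big(1+\frac{4\|W\|}\sigma\Big)\|Z^\ell\alpha\|.$$
By induction, $\|Z^{l-1}\alpha\|\ge c\sqrt d\|\alpha\|$ for sparse $\alpha$.

Normalization multiplies each column by a factor in $[c,1]$, so it preserves this bound up to a constant. One more application of Lemma 3.3(1), to the noise in $W_{\mathrm q}^\star$, gives $\|\sum_i\alpha_iq_i\|\ge c\|\alpha\|$.

For the labels, apply Lemma 3.3(1) first to the noise in the $u_y$, and then to the noise in $(W_{\mathrm o}^\star)^\top$. This gives $\|\sum_y\alpha_y(W_{\mathrm o}^\star)^\top u_y\|\ge c\|\alpha\|$ for sparse $\alpha$.

Finally, $B^\top$ has $2s\le d/4$ columns because $h\ge8$. The same lemma therefore gives (R2).

**A common query direction.** Write the noise in $b_{\mathrm q}^a/\sqrt s$ as $\sigma\gamma_a$, where $\gamma_a\sim\mathcal N(0,I/s)$. Each unprompted query of head $a$ equals $\sigma\gamma_a$ plus a bounded vector independent of $\gamma_a$. Thus, w.h.p., all these queries satisfy
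$$\langle\gamma_a,q\rangle\ge\sigma/2,\qquad\|\gamma_a\|\le2.\tag{4}$$
Taking $w_0=-\gamma_\star/2$ completes (R1).

**The direction $\omega$.** Let $\Pi$ be the orthogonal projection onto $\ker B$, so that $\overline{\operatorname{tr}}\Pi\ge3/4$. For $a\ne\star$, let $\sigma G_a$ be the noise in $W_{\mathrm k}^a$, and define
$$\omega_a=-\Pi G_a^\top\gamma_a,\qquad\|\omega_a\|\le C.$$
Fix a head $a\ne\star$ and one of its unprompted queries $q$. There are three kinds of terms.

- The matrix $G_a$ is independent of $q,\gamma_a,\Pi$. By Lemma 3.3(2), $\langle W_{\mathrm k}^a\omega_a,q\rangle\approx-\sigma\langle q,\gamma_a\rangle\overline{\operatorname{tr}}\Pi$. By (4), it is at most $-\sigma^2/4$ w.h.p.
- If $a'\ne a$ lies in the same block or a later one, then $G_{a'}$ is independent of $W_{\mathrm k}^a,q,\gamma_{a'},\Pi$. So $\langle W_{\mathrm k}^a\omega_{a'},q\rangle$ is conditionally a centered Gaussian of variance at most $C/d$, and is $\approx0$.
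- If $a'$ lies in an earlier block, we use only the bound $|\langle W_{\mathrm k}^a\omega_{a'},q\rangle|\le C_2$.

Let $\ell(a)$ be the block of head $a$. Set $K=1+16lhC_2/\sigma^2$ and $\tilde\omega=\sum_{a\ne\star}K^{\ell(a)}\omega_a$. With tolerance $\sigma^2/(16lhK^l)$ for the terms of the second kind,
$$\langle W_{\mathrm k}^a\tilde\omega,q\rangle\le-\frac{\sigma^2}4K^{\ell(a)}+lhC_2K^{\ell(a)-1}+\frac{\sigma^2}{16}\le-\frac{\sigma^2}8.$$
This holds w.h.p. for all $a$ and $q$ at once. Since $\tilde\omega\in\ker B$ and $\|\tilde\omega\|\le C$, the vector $\omega=\tilde\omega/\|\tilde\omega\|$ satisfies (R3). ∎

## D Promoting a Label through the Final MLP

**Lemma D.1.** In the setting of Proposition 4.5, with either readout, there are w.h.p. vectors $v_y\in\mathbb R^s$ of norm at most $C$ such that
$$\big\langle u_y-u_{y'},\,F(z_i^-+\Gamma W_{\mathrm o}^\star v_y)-F(z_i^-)\big\rangle\ge c\Gamma$$
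for all $i\in[k]$, all $y\ne y'$ and all integers $1\le\Gamma\le c\sqrt d$.

*Proof.* For the direct readout, apply Lemma 3.2 to the vectors $(W_{\mathrm o}^\star)^\top u_y$, with $S=\{y\}$ and $t=1$.

Consider now the MLP readout, with parameters $W_1,W_2,b_1$. Let $\sigma G_{\mathrm o},\sigma G_1,\sigma G_2,\sigma g_y$ be the noise in $W_{\mathrm o}^\star,W_1,W_2,u_y$. For a constant $K$ chosen below, define
$$A=G_{\mathrm o}^\top(I+KG_1^\top G_2^\top),\qquad v_y=Ag_y.$$
By a union bound, it suffices to treat one choice of $i,y,y',\Gamma$. The state $z=z_i^-$ is independent of these four sources of noise and of $b_1$, and we condition on it. Write
$$t=W_1\mathrm N(z)+b_1,\qquad D=\operatorname{diag}(\mathbf 1[t_j>0]),\qquad\theta=\overline{\operatorname{tr}}D.$$
With $\mathrm N'=\mathrm N'(z)$, the linear part of $F$ at $z$ is $T=I+W_2DW_1\mathrm N'$.

**The linear term.** The idea is that the residual connection transmits the signal when few neurons are active, and the noise in the MLP transmits it otherwise.

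The matrix $T-I$ has bounded norm and rank at most $\theta d$, so
$$\overline{\operatorname{tr}}T\ge1-C_3\theta.\tag{5}$$
Next, $\overline{\operatorname{tr}}(G_1^\top G_2^\top)\approx0$ by a Gaussian tail bound. Lemma 3.3(2), applied to $G_2$, then gives
$$\overline{\operatorname{tr}}(G_1^\top G_2^\top T)\approx\overline{\operatorname{tr}}\big(W_2(DW_1\mathrm N'G_1^\top)G_2^\top\big)\approx\sigma\,\overline{\operatorname{tr}}(DW_1\mathrm N'G_1^\top).$$
The matrix $D$ depends on $G_1$ only through $G_1z$. In the last trace, keep $D$ fixed and resample the action of $G_1$ on the line through $z$. This rank-one change moves the normalized trace by at most $C/d$, and makes $G_1$ independent of $D$. Lemma 3.3(2) now yields
$$\overline{\operatorname{tr}}(G_1^\top G_2^\top T)\approx\sigma^2\theta\,\overline{\operatorname{tr}}\mathrm N',\qquad\text{where }\overline{\operatorname{tr}}\mathrm N'\ge c_3>0.\tag{6}$$
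Choose $K=C_3/(\sigma^2c_3)$. Applying Lemma 3.3(2) to $G_{\mathrm o}$ gives
$$\overline{\operatorname{tr}}(TW_{\mathrm o}^\star A)\approx\frac\sigma h\Big(\overline{\operatorname{tr}}T+K\,\overline{\operatorname{tr}}(G_1^\top G_2^\top T)\Big).$$
By (5) and (6), the left side is at least $\sigma/(2h)$ w.h.p.

The matrix $TW_{\mathrm o}^\star A$ is independent of $g_y$. Lemma 3.3(2) with $p=1$ gives $\langle u_y,TW_{\mathrm o}^\star v_y\rangle\approx\sigma\,\overline{\operatorname{tr}}(TW_{\mathrm o}^\star A)$. A Gaussian tail bound gives $\langle u_{y'},TW_{\mathrm o}^\star v_y\rangle\approx0$. Hence, w.h.p.,
$$\langle u_y-u_{y'},TW_{\mathrm o}^\star v_y\rangle\ge\frac{\sigma^2}{4h}.\tag{7}$$

**The remainder.** Put $\delta=\Gamma W_{\mathrm o}^\star Ag_y$ and $E=\|F(z+\delta)-F(z)-T\delta\|$. Fix $\varepsilon>0$. Given $W_1$, the coordinates $t_j$ are independent Gaussians of variance $\sigma^2$. So w.h.p. at most $C\varepsilon d$ of them satisfy $|t_j|\le\varepsilon$.

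We now take expectations over $g_y$ only. Replacing $\mathrm N(z+\delta)$ by $\mathrm N(z)+\mathrm N'\delta$ changes $E$ by at most $C\|\delta\|^2/\sqrt d$, which has mean at most $C\Gamma^2/\sqrt d$. The coordinates of $\zeta=W_1\mathrm N'\delta$ are centered Gaussians of variance at most $C\Gamma^2/d$, and
$$|\operatorname{ReLU}(t_j+\zeta_j)-\operatorname{ReLU}(t_j)-D_{jj}\zeta_j|^2\le\zeta_j^2\,\mathbf 1[|t_j|\le|\zeta_j|]\le\zeta_j^2\,\mathbf 1[|t_j|\le\varepsilon]+\frac{\zeta_j^4}{\varepsilon^2}.$$
Summing over $j$ gives
$$\mathbb E E\le C\Gamma\Big(\sqrt\varepsilon+\frac\Gamma{\varepsilon\sqrt d}+\frac\Gamma{\sqrt d}\Big).$$
The function $E/\Gamma$ is $C$-Lipschitz in $g_y\sim\mathcal N(0,I/d)$, so $E/\Gamma\approx\mathbb EE/\Gamma$ by Gaussian concentration.

Choose $\varepsilon$ small, and then choose $c$ small in the condition $\Gamma\le c\sqrt d$. Then $\|u_y-u_{y'}\|E\le\Gamma\sigma^2/(8h)$ w.h.p. Together with (7), this proves the lemma. ∎

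## E Proof of Theorem 4.6

Since $\Lambda\ge\log n$, we may assume $\log n\le\sqrt d$. We work on the events of Proposition 4.5 and Lemma D.1. Let $I$ be any set of indices containing the surprising pairs. Set
$$\Gamma=\lceil C_4\Lambda\rceil,\qquad L=\lfloor c_4d/\Lambda^2\rfloor.$$
We choose $C_4$ large, then $c_4$ small, and finally the constant $c$ of the theorem small.

Since $r\ge cd/\log n\ge cd/\Lambda^2$, the choice of $c_4$ makes $L/r$ and $\Gamma\sqrt{L/d}$ as small as required below. The final choice ensures that $L\ge1$, and that Proposition 4.4 and Lemma D.1 apply. All sets $S_j$ will be subsets of $I$ of size at most $L$.

**Construction for (b).** Partition $I$ by label, and split each class into as few sets $S_j$ of size at most $L$ as possible. Give a set with label $y$ the value $\Gamma v_y$ from Lemma D.1. When $I$ is the set of surprising pairs, this uses at most $V_*+k_*/L$ tokens.

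**Construction for (a).** Let $\rho=\lceil16\log(2L)\rceil$. There are $L$ words in $\{0,1\}^\rho$ with pairwise Hamming distances at least $\rho/4$. Indeed, by Hoeffding's inequality, two random words are closer than this with probability at most $e^{-\rho/8}\le(2L)^{-2}$.

Split $I$ into $\lceil|I|/L\rceil$ groups of size at most $L$. Within each group, assign different words to the different labels. Give the group one token $j$ for each coordinate in $[\rho]$ and each bit. Let $S_j$ consist of the pairs in the group whose word has that bit at that coordinate, and let $Y_j$ be the set of their labels. Lemma 3.2 gives a value $v_j$ with $\|v_j\|\le\Gamma\sqrt L/\kappa$ and
$$\langle u_y,W_{\mathrm o}^\star v_j\rangle=\Gamma\quad(y\in Y_j),\qquad|\langle u_y,W_{\mathrm o}^\star v_j\rangle|\le\frac{\Gamma}{\kappa^2}\sqrt{\frac Lr}\le\frac\Gamma3\quad(y\notin Y_j).$$

For $i\in I$, the set $J_i$ has $\rho$ elements, and $y^i\in Y_j$ for all of them. Any other label belongs to $Y_j$ for at most three quarters of them. The average of $\langle u_y,W_{\mathrm o}^\star v_j\rangle$ over $J_i$ is therefore $\Gamma$ for $y=y^i$, and at most $\frac34\Gamma+\frac1{12}\Gamma=\frac56\Gamma$ otherwise. The number of tokens is
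$$2\rho\lceil|I|/L\rceil\le C(1+|I|\Lambda^2/d)\log d.$$

**Verification.** Both constructions use at most $2\rho k\le n^2$ tokens. Take the prompt of Proposition 4.4, and let $\tilde z_i$ be the resulting last state of $X^i$ after block $l$.

The definition of $\Lambda$ and the bound $\nu\ge c$ give $|\langle u_y,F(z_i^-)\rangle|\le C\Lambda$. So, for $i\in I$ and $y\ne y^i$,
$$\langle u_{y^i}-u_y,F(\tilde z_i)\rangle\ge c\Gamma-C\Lambda-C/d\ge\Lambda,\tag{8}$$
by the choice of $C_4$. After normalization, the margin is at least $c\Lambda\ge c\log d\ge1/2$.

If $i\notin I$, then $p(y^i\mid X^i)\ge2/3$, so the unprompted margin is at least $\log2$. The prompt moves each logit by at most $C/d$, and the margin remains at least $1/2$.

Taking $I$ to be the set of surprising pairs proves both bounds. ∎

## F Proof of Corollary 4.8

Delete the final MLP, if there is one. Given all weights except the relevant key matrix, each unprompted score is a centered Gaussian. Given all weights except the $u_y$, so is each logit in Definition 4.2. The variances are at most $C$ w.h.p., and there are at most $Cn^2$ such quantities. Thus $\Lambda=\log n$, except with probability $Cn^2e^{-c\log^2n}+Ce^{-cd}\le C/n$.

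Apply construction (a) of Appendix E with $I=[k]$. This proves the claim for the direct readout, and (8) holds for every $i$.

Now restore the final MLP. The prompt and the states $\tilde z_i$ were obtained without reference to it. Given everything except its matrix $W_2$, each $\langle u_y,\mathrm{MLP}(\mathrm N(\tilde z_i))\rangle$ is a centered Gaussian, with variance at most $C$ w.h.p. With probability at least $1-C/n$, all of them are at most $\frac14\log n$ in absolute value. By (8), the margin after normalization is then at least $c\log n\ge1/2$. ∎

## G Proof of Proposition 5.1

The input depends on a prompt of length $m$ only through the normalized states of the prompt at the $l$ blocks. These are $lm$ vectors in the ball of radius $\sqrt d$, and by causality they do not depend on the input.

Partition this ball into cells of diameter at most $(C\sqrt d)^{-l-1}$. A volume argument shows that $e^{Cd\log d}$ cells suffice. By Lemma 2.5, if two prompts have corresponding normalized states in the same cells, their logits differ by less than $1/2$ on every input.

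Two such prompts cannot memorize different sequences $\mathbf y$. At the first index where the sequences differ, the inputs coincide, and the two margins of $1/2$ would be incompatible. Hence at most $e^{C_5md\log d}$ sequences have $m^*=m$, for some $C_5\ge1$.

It follows that the sequences with finite $m^*$ and $\mu(\mathbf y)<e^{-d-2C_5m^*d\log d}$ have total probability at most
$$\sum_{m\ge0}e^{-d-C_5md\log d}\le2e^{-d}.$$
Every other sequence satisfies the claimed bound. ∎
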